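\documentclass[11pt]{article}
\usepackage{fullpage,parskip}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dl}{\underline{d}_Q}
\newcommand{\du}{\overline{d}_Q}

\title{The Cost of Estimating the Pairwise Distortion Distribution:\\ Optimal Graph-Based Importance Sampling and Intrinsic Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The pairwise distortion distribution (PDD) $F(r)$ of a source bounds its random codebook quantization error and its intrinsic dimension, but its informative part is a rare-event probability. Monte Carlo estimation takes about $1/F(r)$ distortion evaluations. Graph-based importance sampling has recently been shown to do better in experiments. We determine how much can be saved in a general metric space. First, we give a graph-based sampler whose cost is bounded by an explicit functional of the conditional PDD. We prove, source by source, that this functional gives the optimal cost exponent in the worst case over constant-factor changes of the metric. Second, for distortion of order $\nu$ and lower and upper PDD dimensions $a$ and $b$, we show that the optimal worst-case cost is $F(r)^{-\gamma+o(1)}$ with $\gamma=1-(2b/a+b/\nu)^{-1}$. Third, for regular sources of dimension $a$, we show that it is $2^aF(r)^{-1/2}$ up to logarithmic factors, which identifies the exact base of the exponential dependence on dimension.
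\end{abstract}

\section{Introduction}
How well a continuous-valued source can be compressed depends on how much probability lies in small balls. The simplest summary of these probabilities is the chance $F(r)$ that two independent samples are within distance $r$. It is known as the correlation integral \citep{gp} and, for general distortion measures, as the pairwise distortion distribution (PDD). \citet{nuzman} showed that the PDD bounds the error of random codebook quantization (RCQ) from below. \citet{chen} added an upper bound, and defined lower and upper PDD dimensions that enclose the R\'enyi information dimension (RID) and the quantization dimension.

Using these bounds at $\log_2 L$ bits requires $F$ down to the level $1/L$, where uniform sampling of pairs is slow. \citet{chen} therefore build a nearest-neighbor graph, extract a spanning tree, and draw pairs by a twisted random walk on the tree. The method works well in their experiments. However, it comes with no worst-case bound on the variance or on the cost of the graph. At least $F(r)^{-1/2}$ samples are needed to see any close pair \citep{er}, so the true cost lies somewhere between $F(r)^{-1/2}$ and $F(r)^{-1}$. Our goal is to locate it.

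The closest algorithmic work concerns metric spaces of bounded doubling dimension or bounded expansion. There, proximity problems on $N$ points take $2^{O(\dim)}N\log N$ evaluations \citep{kr,kl04,bkl,hm}; see also \citet{kn} and \citet{arya}. The closest converse is due to \citet{kl05}, who use the doubling dimension to characterize the spaces that allow polylogarithmic nearest-neighbor queries. These parameters are suprema over all locations and scales. They can be infinite when both PDD dimensions are finite, and the resulting bounds do not identify the constant in $2^{O(\dim)}$. The distance distribution has also been used to model the cost of particular index structures \citep{cpz,pkf}. \citet{em} sample pairs in proportion to their distance, which is the opposite regime. Hashing-based importance sampling \citep{cs} uses coordinates, whereas we allow only evaluations of the distortion.

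Our contributions are as follows.
\begin{itemize}
\item We introduce a functional $W$ of the conditional PDD and prove upper and lower bounds on the cost of PDD estimation in terms of it. They give an exact cost exponent for each source, up to constant-factor changes of the metric. In this sense, estimating one value $F(r)\approx N^{-2}$ is as hard as approximating all distances among $N$ samples.
\item We find the exact worst-case exponent given the two PDD dimensions, and also given the lower PDD dimension and the optimal quantization dimension. Knowing the RID instead guarantees no fixed polynomial saving.
\item For regular sources of dimension $a$, we replace the factor $2^{O(a)}$ by $2^a$ and prove that this is optimal.
\end{itemize}

\section{PDD Estimation from Distortion Evaluations}\label{sec:model}
A source is a Borel probability measure $P$ on a separable metric space $(\mathcal X,\rho)$. The distortion is $\rho^\nu$, where $\nu>0$. Let $X,Y$ be independent samples, and let $B(x,r)$ be the closed ball. We index the conditional PDD and the PDD by distance:
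\[
F(r;x)=P(B(x,r)),\qquad F(r)=\Prob(\rho(X,Y)\le r).
\]
Put $g(q;x)=\sup\{r\ge 0:F(r;x)\le q\}$, with $\sup\emptyset=0$, and $G(q)=\E[g(q;X)^\nu]$. Let $\mu_O(L)$ be the least mean distortion of a codebook of size $L$. The calibrated dimensions of \citet{chen} are
\[
\dl=\lim_{r\to0}\frac{\log F(r)}{\log r},\qquad
\du=\nu\lim_{q\to0}\frac{\log q}{\log G(q)},\qquad
d_O=\nu\lim_{L\to\infty}\frac{\log L}{\log(1/\mu_O(L))}.
\]

An estimator is given $r>0$ and has access to an i.i.d.\ sequence $X_1,X_2,\ldots$ from $P$. It learns about the sequence only by evaluating $\rho(X_i,X_j)$ for pairs $i\ne j$, which it may choose adaptively and at random.

\begin{definition}[Valid estimator]
An estimator is \emph{valid} if, for every source, its output satisfies $|\widehat F-F(r)|\le F(r)/4$ with probability at least $2/3$. Its \emph{cost} on a source is its expected number of evaluations.
\end{definition}

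A valid estimator may be tuned to be cheap on one particular source, but it must be correct on all of them. Sampling independent pairs until a fixed number of close pairs has appeared is valid, and has cost $\Theta(1/F(r))$.

Section~\ref{sec:bounds} states the bounds for a general source, and Section~\ref{sec:dim} expresses them through intrinsic dimension. Section~\ref{sec:alg} describes the sampler. The proofs are in Section~\ref{sec:proofs}.

\section{PDD-based Cost Bounds}\label{sec:bounds}
The distance between two samples need not be evaluated if one of them is already known to be very close to an earlier sample. The following functional is the mean waiting time for such a sample, truncated at $N$.

\begin{definition}[Pairwise waiting time]
For $\kappa\ge1$ and $D=\rho(X,Y)$, let
\[
W_\kappa(N)=\E\left[\frac1{\max\{F(D/\kappa;X),\,F(D/\kappa;Y),\,1/N\}}\right],
\qquad
\omega=\lim_{\kappa\to\infty}\limsup_{N\to\infty}\frac{\log W_\kappa(N)}{\log N}.
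\]
\end{definition}

The function $W_\kappa(N)$ is nondecreasing in both arguments and lies in $[1,N]$, so $\omega$ exists and lies in $[0,1]$. For a finite alphabet with unit distances and probabilities $p_1\ge p_2\ge\cdots$, and for $\kappa>1$, it tends to $\sum_i(2i-1)p_i$. Thus $W$ is a metric version of guesswork \citep{massey}.

\begin{theorem}[Upper bound]\label{thm:upper}
Let $N\ge2$ and $H\ge1$ be integers, and let $\alpha\ge8$. On $N$ samples from any source, Algorithm~\ref{alg} makes at most
\[
2N^{1+1/H}\,W_{3\alpha H}(N)
\]
evaluations in expectation. It determines every pairwise distance to relative error at most $16/\alpha$.
\end{theorem}

The function $G$ and the RCQ error of the empirical distribution are monotone and homogeneous in the distances. With $\alpha=16/\epsilon$, both curves are therefore obtained within factors $(1\pm\epsilon)^\nu$ at no further cost.

\begin{theorem}[Lower bound]\label{thm:lower}
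Consider any source of diameter at most $1$. Let $N\ge10$ and $H\ge1$ be integers, let $\kappa\ge1$, and suppose $F(r)\le N^{-2}$. There is a metric $\rho'$ with $\rho\le\rho'\le11H\kappa\rho$ such that every valid estimator at radius $r$ has cost at least
\[
\frac{N^{1-1/H}\,W_\kappa(N)}{433\,J},\qquad J=(1+\lceil\log_2N\rceil)\,\lceil\log_2(1/r)\rceil,
\]
on the source $(\mathcal X,\rho',P)$.
\end{theorem}

The change of metric leaves all the dimensions above, and also $\omega$, unchanged. Its role is to remove information that may be encoded in the exact values of the distances. Accordingly, let $T_K(r)$ be the infimum, over valid estimators, of the largest cost on $(\mathcal X,\rho',P)$ among metrics $\rho\le\rho'\le K\rho$.

\begin{theorem}[Exact cost exponent]\label{thm:exponent}
For every source of diameter at most $1$ with $0<\dl<\infty$,
\[
\lim_{K\to\infty}\limsup_{r\to0}\frac{\log T_K(r)}{\log(1/F(r))}=\frac{1+\omega}2.
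\]
One valid estimator $\mathsf E$, which depends on neither the source nor $K$, attains the upper bound for every $K$.
\end{theorem}

Our lower bounds only use the ability to distinguish $P$ from the sources obtained by moving mass $1/N$ to a single point. They therefore hold even if the estimator is told $P$ in advance. When $P$ has no atoms, they also apply to any routine that returns the nearest-neighbor distances of $4N$ samples within a finite factor, since such a routine detects a repeated point.

\section{Cost and PDD dimension}\label{sec:dim}
The two PDD dimensions limit how large $\omega$ can be. The resulting bound is attained with no change of metric.

\begin{theorem}[Cost in terms of dimension]\label{thm:dim}
Let $0<a\le b<\infty$. Consider the sources of diameter at most $1$ in one of the following two classes, with the corresponding exponent:
\begin{align*}
\text{\rm(i)}\quad&\dl=a,\ \ \du=b, & \gamma&=1-\frac1{2b/a+b/\nu};\\
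\text{\rm(ii)}\quad&\dl=a,\ \ d_O=b, & \gamma&=1-\frac1{1+2b/a+b/\nu}.
\end{align*}
On every source in the class, $\mathsf E$ has cost at most $F(r)^{-\gamma-o(1)}$ as $r\to0$. The class contains a source in Hilbert space on which every valid estimator has cost at least $cF(r)^{-\gamma}$ for all small $r$, where $c>0$.
\end{theorem}

Finite PDD dimensions thus always allow a polynomial saving over Monte Carlo. They do not guarantee the exponent $1/2$, even when they are equal. For squared error and $a=b$, class (i) has exponent $1-2/(a+4)$.

The extremal sources have RID equal to $a$, in the sense that $\E\log F(r;X)/\log r\to a$. Letting $b$ grow shows that sources whose lower PDD dimension and RID both equal $a$ can have exponents arbitrarily close to $1$.

We illustrate $\omega$ with two examples. A source in a fixed finite-dimensional normed space that satisfies the hypotheses of Theorem~\ref{thm:exponent} has $\omega=0$, and hence exponent $1/2$. Next, take the mixture of hypercubes of \citet{chen} with infinitely many components. Each component is an $n$-dimensional unit torus with the $\ell_\infty$ metric, different components are at distance $1$, and the weights are $p_i\propto i^{-\zeta}$ with $\zeta>1$. Then $\dl=n$ for every $\zeta$, while
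\[
\omega=\max\{0,\,2/\zeta-1\},\qquad \frac{1+\omega}2=\max\left\{\frac12,\frac1\zeta\right\}.
\]

When the exponent is $1/2$, what remains is the dependence on dimension. Call a source \emph{$(a,A)$-regular} if its diameter is at most $1$ and $s^a/A\le F(s;x)\le As^a$ for all $x$ in its support and all $0<s\le1$.

\begin{theorem}[Regular sources]\label{thm:regular}
Let $a$ be a positive integer, $A\ge2$ and $r\le(20a)^{-2}$. There is a valid estimator whose cost on every $(a,A)$-regular source is at most
\[
C_A\,2^a\,r^{-a/2}\log^5(r^{-a}),
\]
where $C_A$ depends only on $A$. There is an $(a,2)$-regular source on which every valid estimator has cost at least $2^ar^{-a/2}/48$.
\end{theorem}

\section{Graph-based importance sampling with growing radii}\label{sec:alg}
\subsection{Construction of the graph}
At each scale $s$, the algorithm divides the samples into cells and joins cells whose centers are close. This graph specifies the set $\mathcal A_{s/2}$ of \emph{active} pairs for the next scale. The outline is that of a net hierarchy or a well-separated pair decomposition \citep{ck,kl04,hm}.

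The new ingredient is that the cell radius grows slowly while the samples are scanned. As a result, a point stops being compared soon after \emph{any} sample appears near it, whether or not that sample is a center. This is what replaces packing numbers by ball probabilities in the cost.

\begin{algorithm}[t]
\caption{Cell graphs with growing radii}\label{alg}
\begin{algorithmic}[1]
\State Evaluate $\rho(X_1,X_j)$ for all $j$. Set $s=s_0=\max_j\rho(X_1,X_j)$, and let $\mathcal A_s$ contain all pairs.
\Repeat
\State Declare all samples open, with no centers.
\For{$t=1,\ldots,N$}
\State Set $R_t=s\,(1+\lfloor H\log t/\log N\rfloor/H)$.
\State Close each open sample that was compared, at this scale, with a center within $R_t$.
\State Attach each newly closed sample to such a center.
\If{$t$ is open}
\State Make $t$ a center, attach it to itself and close it.
\State Compare $t$ with every open $j>t$ for which $\{t,j\}\in\mathcal A_s$.
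\EndIf
\EndFor
\State Join two centers if they were compared and their distance is at most $(\alpha/2+4)s$.
\State Let $\mathcal A_{s/2}$ be the pairs whose centers are equal or joined. Set $s\leftarrow s/2$.
\Until{all comparisons at the scale just completed returned $0$}
\end{algorithmic}
\end{algorithm}

Distances are stored, so no pair is evaluated twice. At termination only pairs at distance zero are active, and we keep this active set for all smaller scales.

\begin{lemma}\label{lem:active}
At every scale $s$, the set $\mathcal A_s$ contains all pairs at distance at most $\alpha s$, and only pairs at distance at most $3\alpha s$.
\end{lemma}

\subsection{Accuracy of importance sampling}
Given $r$, let $\mathcal A$ be the active set at the smallest scale $s\ge r/\alpha$, or at $s_0$ if there is no such scale. By Lemma~\ref{lem:active}, it contains all pairs within $r$ and only pairs within $6r$. It is a union of products of cells, so it can be sampled without evaluations. Draw $M$ pairs uniformly from $\mathcal A$, with distances $D_1,\ldots,D_M$, and put
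\[
\widehat F_{\rm IS}(r)=\frac{|\mathcal A|}{\binom N2}\cdot\frac1M\sum_{k=1}^M\mathbf 1\{D_k\le r\}.
\]
Given the data, this is unbiased for the all-pairs empirical PDD $F_N(r)$. The likelihood ratio is constant, so the heavy-tailed variance term reported by \citet{chen} is absent. Whenever $F_N(r)>0$, the binomial variance formula bounds the coefficient of variation by
\[
\mathrm{CV}\big(\widehat F_{\rm IS}(r)\big)^2\le\frac{F_N(6r)}{M\,F_N(r)}.
\]

\subsection{Adaptive choice of $N$}
A \emph{listing routine} returns all pairs within $2r$, with their distances, and is correct on every input. Evaluating all active pairs for radius $2r$ is one example.

Any listing routine yields an estimator. For $N=2,4,8,\ldots$, run the routine on $N$ fresh samples. Let $C_N$ be the number of pairs within $r$, and let $\Delta_N$ be the largest degree in the graph of pairs within $2r$. Stop when $C_N\ge12(\Delta_N+2)$. Then output the empirical PDD at $r$ of $2^{10}N$ fresh samples, computed by the same routine.

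\begin{lemma}\label{lem:stop}
This estimator is valid. Suppose that on a given source the routine has expected cost at most $\mathcal C(N)$, where $\mathcal C$ is nondecreasing and $\mathcal C(2N)\le16\,\mathcal C(N)$. Then the estimator has cost $O(\mathcal C(N_0)\log N_0)$, where
\[
N_0=\left\lceil C\left(\frac{h_2}{F(r)}+\sqrt{\frac{\log(2/F(r))}{F(r)}}\right)\right\rceil,\qquad
h_2=\sup_{x\in\operatorname{supp}P}F(2r;x)\le\sqrt{F(4r)},
\]
and $C$ is an absolute constant.
\end{lemma}

The estimator $\mathsf E$ uses the following routine. It interleaves runs of Algorithm~\ref{alg} with $\alpha=8$ and $H=1,\ldots,\lceil\log_2N\rceil$ until one finishes, and then evaluates that run's active pairs for radius $2r$. For each such $H$, Theorem~\ref{thm:upper} bounds its expected cost by
\begin{equation}\label{eq:listcost}
2\lceil\log_2N\rceil\,N^{1+1/H}\,W_{24H}(N)+N^2F(12r).
\end{equation}

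\section{Conclusion}
We determined the cost of PDD estimation from distortion evaluations in three senses: for each source up to constant-factor changes of the metric, for given PDD dimensions, and for regular sources of a given dimension. The results give the PDD dimensions a computational meaning in addition to their meaning in compression.

We count evaluations only, and the lower bounds do not cover methods that read coordinates. Theorem~\ref{thm:exponent} does not claim optimality on each individual metric, where exact distance values may allow shortcuts. The best base in Theorem~\ref{thm:regular} for Euclidean distances remains open.

\section{Detailed Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:active}: active pairs}
The claim holds at $s_0$, where all distances are at most $2s_0$. Assume it at scale $s$. Since $R_t\le2s$, each sample is within $2s$ of its center.

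If a pair has distance at most $\alpha s/2$, its centers are within $(\alpha/2+4)s\le\alpha s$. If these centers are distinct, they form an active pair. The later one was open when the earlier one became a center, so they were compared and joined. Hence the pair is in $\mathcal A_{s/2}$.

Conversely, a pair in $\mathcal A_{s/2}$ has distance at most $(\alpha/2+8)s\le3\alpha s/2$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}: cost of the graph}
Let $\lambda=N^{1/H}$ and $\kappa=3\alpha H$. Suppose that $t<j$ are compared at scale $s$, and let $v\in\{t,j\}$. We claim that no index $i\le t/\lambda$ satisfies $\rho(X_i,X_v)\le s/H$.

Suppose that one does. By time $i$, sample $i$ is attached to a center $c\le i$ at distance at most $R_i$. Since $t\ge\lambda i$,
\[
\rho(X_c,X_v)\le R_i+s/H\le R_t\le2s.
\]
So $\{c,v\}$ is active. It was compared at time $c$, when $v$ was open. Then $v$ is closed before the comparisons at time $t$, a contradiction.

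By Lemma~\ref{lem:active}, $D=\rho(X_t,X_j)\le3\alpha s$, so $s/H\ge D/\kappa$. Therefore, if the pair is evaluated at any scale, the first $\lfloor t/\lambda\rfloor$ samples avoid both $B(X_t,D/\kappa)$ and $B(X_j,D/\kappa)$. This also holds for the initial evaluations, where $t=1$ and the condition is empty.

Given $X_t$ and $X_j$, this event has probability at most $(1-f)^{\lfloor t/\lambda\rfloor}$, where $f$ is the larger of the two ball probabilities. Moreover,
\[
\sum_{t=1}^N(1-f)^{\lfloor t/\lambda\rfloor}\le\min\{N,\lceil\lambda\rceil/f\}\le\frac{2\lambda}{\max\{f,1/N\}}.
\]
Taking expectations and summing over $j$ gives the cost bound.

For the approximation, take a pair with $D>0$, and let $s$ be the smallest scale at which it is active. Then $D>\alpha s/2$, which also forces $s<s_0$. The distance between its centers at scale $2s$ is known, and differs from $D$ by at most $8s<16D/\alpha$. The pairs with $D=0$ are those active at termination. \qed

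\subsection{Proof of Lemma~\ref{lem:stop}: the stopping rule}
Write $F=F(r)$ and $h=\sup_{x\in\operatorname{supp}P}F(r;x)$. Since $\E[F(r;X)^2]\le hF$, the variance formula for a U-statistic gives
\begin{equation}\label{eq:var}
\frac{\operatorname{Var}F_N(r)}{F^2}\le\frac{4h}{NF}+\frac4{N^2F}.
\end{equation}

Fix a ball of radius $r$ and probability at least $h/2$. If it contains $V$ samples, then $\Delta_N+2\ge V+1$. Condition on one pair, and use $\E[1/(1+\mathrm{Bin}(n,p))]\le1/((n+1)p)$ for the remaining $N-2$ samples. This bounds the probability of stopping in the round of size $N$ by
\[
\frac1{12}\,\E\frac{C_N}{V+1}\le\frac1{12}\binom N2F\,\frac2{(N-1)h}=\frac{NF}{12h}.
\]
That probability is also at most $\E C_N/24\le N^2F/48$.

Put $N_*=\max\{h/F,F^{-1/2}\}$. Summing the appropriate bound over powers of two, the probability of stopping at some $N\le N_*$ is at most $1/6$. Otherwise the final sample has size at least $2^{10}N_*$, and the right side of \eqref{eq:var} is below $1/200$. Chebyshev's inequality then gives failure probability below $1/6$. This proves validity.

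Now let $N\ge N_0$, with $C$ large enough. By \eqref{eq:var}, $C_N\ge N^2F/8$ with probability at least $63/64$. By the Chernoff and union bounds, $\Delta_N\le6Nh_2+\log_2(64N)$ with probability at least $63/64$. These two events force a stop. Each such round therefore fails to stop with probability at most $1/32$, independently, while the cost bound grows by at most a factor $16$ per round. Summing over rounds gives the cost bound.

Finally, two points of a ball of radius $2r$ are within $4r$, so $h_2^2\le F(4r)$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}: lower bound for every source}
We first prove a lemma that underlies all of our lower bounds.

\begin{lemma}\label{lem:flat}
Let $N\ge10$ and $F(r)\le N^{-2}$. Every valid estimator has cost at least $N/6$.

Suppose further that $q\ge1/N$, and that $B_1,B_2,\ldots$ are disjoint sets, called blocks, with probabilities $u_v\ge10/N$. Suppose there is a measurable relation ``$w$ exposes $x$'' such that, for every $w\in\mathcal X$ and every block,
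\begin{itemize}
\item the part of the block exposed by $w$ has probability at most $q$;
\item the distance to $w$ is constant on the rest of the block.
\end{itemize}
Then every valid estimator has cost at least $\frac N{24q}\sum_vu_v^2$.
\end{lemma}

\emph{Proof:} Fix a block $B$ of probability $u$. Put $\eta=1/(Nu)\le1/10$ and $p=q/u\ge\eta$. For $z\in B$, let
\[
P_z=P+\tfrac1N\big(\delta_z-P(\cdot\mid B)\big)\ \ge\ 0.9P+\tfrac1N\delta_z.
\]
Its PDD at $r$ is at least $0.81F(r)+N^{-2}\ge1.81F(r)$. Hence a valid estimator outputs a value at most $1.3F(r)$ with probability at least $2/3$ under $P$, and at most $1/3$ under each $P_z$.

Mark each $X_i\in B$ independently with probability $\eta$, and replace all marked samples by one independent point $Z\sim P(\cdot\mid B)$. Given $Z$, the new sequence is i.i.d.\ from $P_Z$. Run the estimator on both sequences with the same internal randomness. The runs must differ with probability at least $1/3$.

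In the original run, let $Q_i$ count the evaluations involving sample $i$, and let $Q_B=\sum_iQ_i\mathbf 1\{X_i\in B\}$. Let $S$ count the samples in $B$ that are exposed by at least one of their evaluation partners. The runs can differ only if some evaluation of the original run involves two marked samples, or a marked sample and a partner that exposes $Z$, or a marked sample and a partner that exposes it. Given the samples, the marks and $Z$ are independent of the original run. Thus
\begin{equation}\label{eq:couple}
\tfrac13\le\eta^2\,\E Q_B+\eta p\,\E Q_B+\eta\,\E S.
\end{equation}

To bound $\E S$, fix $i$. Condition on the internal randomness, on all other samples, and on $X_i\in B$. Until $X_i$ is first exposed, the answers do not depend on its value. Its partners up to that moment therefore follow a fixed list $w_1,w_2,\ldots$, and each exposes $X_i$ with probability at most $p$.

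Let $\xi>0$ be the conditional probability that $X_i$ is ever exposed. The list has length at least $n=\lceil\xi/p\rceil$, and for $t\le n$ its $t$th entry is reached with probability at least $1-(t-1)p$. Hence the conditional mean of $Q_i$ is at least
\[
\sum_{t=1}^n\big(1-(t-1)p\big)\ge\frac n2\ge\frac\xi{2p}.
\]
Averaging and summing over $i$ gives $\E S\le2p\,\E Q_B$. By \eqref{eq:couple}, $\E Q_B\ge1/(12\eta p)=Nu^2/(12q)$. Sum over the blocks, noting that each evaluation has two endpoints.

For the first assertion, mark every sample with probability $1/N$ and replace the marked samples by a fixed point. The PDD again increases by a factor of at least $1.81$. The runs differ with probability at most $2/N$ times the cost, so the cost is at least $N/6$. \qed

We now prove the theorem in three steps.

\emph{Choosing a scale.} Define
\[
E(s,q)=\{x:F(s/(2\kappa);x)\le q\},\qquad
\Pi(s,q)=\Prob\big(X,Y\in E(s,q),\ \rho(X,Y)\le s\big).
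\]
Pairs with $D\le r$ contribute at most $NF(r)\le1/N$ to $W_\kappa(N)$. Classify the other pairs by the dyadic $s\le1$ with $s/2<D\le s$, and by the least $q=2^k/N$, $k\ge0$, that bounds the maximum in the definition of $W_\kappa$. There are at most $J$ classes, so
\begin{equation}\label{eq:classes}
W_\kappa(N)\le\frac1N+2J\max_{s,q}\frac{\Pi(s,q)}q.
\end{equation}
Fix a maximizing pair $(s,q)$, and write $E$ and $\Pi$ for the corresponding set and probability.

\emph{Choosing the blocks.} We use region growing \citep{awerbuch}. Let $\lambda=N^{1/H}$, and start with $U=E$. While $m=\sup_zP(U\cap B(z,s))$ is at least $20/N$, choose $z$ with $P(U\cap B(z,s))\ge m/2$. Some $k\in\{1,\ldots,H\}$ satisfies
\[
P\big(U\cap B(z,(k+1)s)\big)\le\lambda\,P\big(U\cap B(z,ks)\big),
\]
since otherwise a ball would have probability greater than $10\lambda^H/N>1$. Make $U\cap B(z,ks)$ a block, and remove $B(z,(k+1)s)$ from $U$.

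The new block has probability $u\ge m/2\ge10/N$. The removal lowers $\Prob(X,Y\in U,\rho(X,Y)\le s)$ by at most $2\lambda um\le4\lambda u^2$. The process ends after finitely many steps, with
\begin{equation}\label{eq:carve}
\Pi\le\frac{20}N+4\lambda\sum_vu_v^2.
\end{equation}
The blocks have diameter at most $2Hs$ and are at mutual distance at least $s$.

\emph{Changing the metric.} Let $\bar\rho(x,y)$ be the infimum length of a chain from $x$ to $y$, where a step inside one block is free and any other step has its $\rho$-length. This is a pseudometric, it is at most $\rho$, and it vanishes on each block.

It suffices to consider chains that visit each block at most once. Such a chain of length $\ell$ visits at most $1+\ell/s$ blocks. Hence $\rho\le(1+2H)\bar\rho+2Hs$. With $\sigma=s/(4\kappa)$, define the metric
\[
\rho'=(1+2H)\,\bar\rho+2Hs\,\min\{1,\rho/\sigma\}.
\]
Considering the cases $\rho<\sigma$ and $\rho\ge\sigma$ shows that $\rho\le\rho'\le11H\kappa\rho$.

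Say that $w$ exposes $x$ when $\rho(x,w)<\sigma$. The function $\rho'(\cdot,w)$ is constant on the unexposed part of each block. If the exposed part contains a point $x$, then it lies in $B(x,2\sigma)$, which has probability at most $q$ because $x\in E$. The PDD of $\rho'$ at $r$ is at most $N^{-2}$. So Lemma~\ref{lem:flat} applies to $\rho'$.

Let $T$ be the cost of a valid estimator under $\rho'$. The lemma and \eqref{eq:carve} give
\[
N\Pi/q\le20N+96\lambda T\le216\lambda T.
\]
By \eqref{eq:classes}, $NW_\kappa(N)\le1+432\lambda JT\le433\lambda JT$. \qed

\subsection{Proof of Theorem~\ref{thm:exponent}: exact cost exponent}
Fix $K$ and $H$, and let primes refer to a metric $\rho\le\rho'\le K\rho$. Then $F(r/K)\le F'(r)\le F(r)$ and $W'_\kappa\le W_{K\kappa}$. By \eqref{eq:listcost}, Lemma~\ref{lem:stop} applies to $\mathsf E$ with
\[
\mathcal C(N)=4^H+2\lceil\log_2N\rceil N^{1+1/H}W_{24HK}(N)+N^2F(12r),
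\]
where the first term covers $N\le2^H$. Since $0<\dl<\infty$, we have $F(cr)=F(r)^{1+o(1)}$ for each fixed $c>0$. Thus $N_0\le F(r)^{-1/2-o(1)}$, uniformly in $\rho'$. The cost exponent of $\mathsf E$ is therefore at most $(1+1/H+\omega)/2$, and $H$ is arbitrary.

Conversely, fix $\kappa$ and $H$, and take $K=11H\kappa$. Choose $r_N\to0$ with $F(r_N)\le N^{-2}$ and $F(r_N)=N^{-2-o(1)}$. Then $J=O(\log^2N)$, and Theorem~\ref{thm:lower} gives
\[
T_K(r_N)\ge N^{1-1/H-o(1)}W_\kappa(N).
\]
Take the upper limit in $N$, and then let $H,\kappa\to\infty$. \qed

\subsection{Proof of Theorem~\ref{thm:dim}: cost in terms of dimension}
Put $\tau=\nu$ in case (i) and $\tau=\nu b/(b+\nu)$ in case (ii). Let
\[
\theta=\frac{2a\tau}{b(a+2\tau)}\in(0,1),\qquad\text{so that}\qquad\gamma=1-\theta/2.
\]

\emph{Upper bound.} Decreasing $a$ and increasing $b$ by arbitrarily small amounts, we may assume $F(s)\le Cs^a$. We may likewise assume $G(q)\le Cq^{\nu/b}$ for $q\le1/2$ in case (i), and $\mu_O(L)\le CL^{-\nu/b}$ in case (ii). We claim that for $\sigma\le1$ and $q\le1/2$,
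\begin{equation}\label{eq:tail}
\Prob(F(\sigma;X)\le q)\le C\,(q^{1/b}/\sigma)^\tau.
\end{equation}
In case (i) this is Markov's inequality, since $F(\sigma;x)\le q$ implies $g(q;x)\ge\sigma$.

In case (ii), take a nearly optimal codebook of size $L$. Within distance $\sigma/2$ of any one codeword, the points with $F(\sigma;x)\le q$ have probability at most $q$. The left side of \eqref{eq:tail} is therefore at most $Lq+CL^{-\nu/b}\sigma^{-\nu}$. Choose $L=\lceil(q\sigma^\nu)^{-b/(b+\nu)}\rceil$.

Let $f=\max\{F(D/\kappa;X),F(D/\kappa;Y)\}$. Splitting at $D=s$ and using the independence of $X$ and $Y$,
\[
\Prob(f\le1/t)\le F(s)+\Prob\big(F(s/\kappa;X)\le1/t\big)^2.
\]
For $t\ge2$ and $s=t^{-\theta/a}$, the right side is at most $C\kappa^{2\tau}t^{-\theta}$. Hence
\begin{equation}\label{eq:integral}
W_\kappa(N)=\int_0^N\Prob(f\le1/t)\,dt\le C\kappa^{2\tau}N^{1-\theta}.
\end{equation}
With $H=\lceil\log_2N\rceil$, the bound \eqref{eq:listcost} becomes $C_\epsilon N^{2-\theta+\epsilon}+N^2F(12r)$ for any small $\epsilon>0$. Lemma~\ref{lem:stop}, with $N_0\le F(r)^{-1/2-o(1)}$, completes the upper bound.

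\emph{An extremal source.} Return to the given $a$ and $b$. Let $\Omega=\{0,1\}^{\mathbb N}$ carry the uniform measure and the ultrametric $\varrho=2^{-j/a}$, where $j$ is the length of the common prefix. A ball of radius $t\le1$ in $\Omega$ has probability between $t^a/2$ and $t^a$.

For $k\ge0$, let
\[
s_k=2^{-k},\qquad m_k=c\,s_k^{a/2},\qquad n_k=\lceil s_k^{a/2-a/\theta}\rceil,\qquad q_k=m_k/n_k\asymp s_k^{a/\theta},
\]
where $c$ makes $\sum_km_k=1$. Level $k$ consists of $n_k$ cells. Each cell is a copy of $\Omega$ with probability $q_k$ and metric $s_k\varrho/2$. Points in different cells, of levels $k$ and $l$, are at distance $\max\{s_k,s_l\}$. This is a separable ultrametric space, and every such space embeds isometrically in $\ell_2$ \citep{tv}.

For $x$ in level $k$,
\begin{equation}\label{eq:local}
F(t;x)\asymp\begin{cases}q_k(t/s_k)^a,&t<s_k,\\ t^{a/2},&s_k\le t\le1.\end{cases}
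\end{equation}
Since $\sum_km_kq_ks_k^{-a}<\infty$, we get $F(t)\asymp t^a$, so $\dl=a$. Also $\log F(t;x)=a\log t+O(k+1)$ and $\sum_kkm_k<\infty$. This proves the statement about the RID in Section~\ref{sec:dim}.

In case (i), $m_ks_k^\nu\asymp q_k^{\nu/b}$. By \eqref{eq:local}, $g(q;x)\asymp s_k(q/q_k)^{1/a}$ for $q<q_k$, and $g(q;x)\asymp\max\{s_k,q^{2/a}\}$ for $q_k\le q\le1/2$. The levels with $q_k\le q$ together contribute $\Theta(q^{\nu/b})$ to $G(q)$. Each of the other $O(\log(1/q))$ levels contributes $O(q_k^{\nu/b}(q/q_k)^{\nu/a})=O(q^{\nu/b})$. Hence $\du=b$.

In case (ii), $m_ks_k^\nu\asymp n_k^{-\nu/b}$. Take the first level with $n_k\ge2L$. Any $L$ codewords leave half of its cells at distance at least $s_k/2$, so $\mu_O(L)\ge c'L^{-\nu/b}$. In the other direction, give $L$ codewords to each level with $n_k\le L$. Such a level contributes distortion $O(m_ks_k^\nu(n_k/L)^{\nu/a})=O(L^{-\nu/b})$. One more codeword serves all remaining levels with distortion $O(L^{-\nu/b})$. So $O(L\log L)$ codewords achieve distortion $O(L^{-\nu/b}\log L)$, and $d_O=b$.

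\emph{Lower bound.} Let $N=\lfloor F(r)^{-1/2}\rfloor$, and take as a single block the first level with $q_k\le1/N$. Its probability is $m_k\asymp N^{-\theta/2}$, which exceeds $10/N$ for small $r$. Let each point expose its own cell. Lemma~\ref{lem:flat}, with $q=1/N$, gives cost at least $N^2m_k^2/24\asymp F(r)^{-\gamma}$. \qed

\subsection{Proofs for the examples in Section~\ref{sec:dim}}
In a fixed finite-dimensional normed space, a ball of radius $s$ is covered by $C_\kappa$ sets of diameter $s/(2\kappa)$. Each meets $E(s,q)$ in probability at most $q$. Thus $\Pi(s,q)\le C_\kappa q$, and \eqref{eq:classes} gives $W_\kappa(N)=O(\log^2N)$.

For the mixture, use the integral identity in \eqref{eq:integral} with $\kappa$ fixed. Pairs in the same component contribute $O(1/t)$ to $\Prob(f\le1/t)$. Pairs in different components contribute $\Theta(t^{2/\zeta-2})$, because $\sum_{p_i\le1/t}p_i\asymp t^{1/\zeta-1}$. Integration gives the stated $\omega$. \qed

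\subsection{Proof of Theorem~\ref{thm:regular}: regular sources}
\emph{Lower bound.} Take the uniform measure on $\{1,\ldots,2^a\}\times\Omega$, with $(\Omega,\varrho)$ as above. Call the first coordinate the label, and let $\varrho$ act on the second coordinate. Define
\[
\rho(x,y)=\begin{cases}\varrho(x,y)/2,&\text{if the labels agree},\\ \max\{1/2,\varrho(x,y)\},&\text{otherwise}.\end{cases}
\]
The only nontrivial triangle inequality has $x,y$ with the same label, $z$ with another label, and $\rho(x,z)>\rho(y,z)$. In that case ultrametricity gives $\varrho(x,y)=\varrho(x,z)$, so
\[
\rho(x,z)=\varrho(x,y)\le\varrho(x,y)/2+1/2\le\rho(x,y)+\rho(y,z).
\]
For $s<1/2$, we have $F(s;x)=2^{-a}\Prob(\varrho\le2s)$. For $s\ge1/2$, we have $F(s;x)=2^{-a}+(1-2^{-a})\Prob(\varrho\le s)$. So the source is $(a,2)$-regular, and $F(r)\le r^a$.

Form $2^a$ blocks according to the first $a$ bits of the second coordinate. Let each point expose the points with its label. For different labels, the distance depends only on those $a$ bits. Lemma~\ref{lem:flat} therefore applies with $u_v=2^{-a}$, $q=4^{-a}$ and $N=\lfloor r^{-a/2}\rfloor\ge20^a$. It gives cost at least $2^aN/24\ge2^ar^{-a/2}/48$.

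\emph{Upper bound.} We construct a listing routine. It searches through neighbor lists of auxiliary samples, called pivots, in the manner of \citet{orchard}. Up to logarithms, a search costs $2^a$, while building the lists costs $4^a$ per pivot. We balance the two by using $2^a$ times fewer pivots than data points. Implied constants depend only on $A$.

Let $\ell=\log(r^{-a})$ and $s_k=2^{-k/a}$. Let $m$ be the largest integer with $s_m\ge2\sqrt r$. Then $m\le\ell$ and $2^m\asymp(4r)^{-a/2}$. Also $2r\le s_m/(20a)$, so adding $2r$ to a radius of at least $s_m$ changes its $a$th power by a bounded factor.

For $0\le k\le m$, draw an independent set $\mathcal N_k$ of $\Lambda2^k$ pivots. Let $\pi_k(x)$ be the pivot of $\mathcal N_k$ nearest to $x$, with ties broken by index. Call $x$ \emph{bad} if $\rho(x,\pi_k(x))>s_k$ for some $k$. On a regular source, a given sample is bad with probability at most $(m+1)e^{-\Lambda/A}$. Choose an integer $\Lambda=O(\ell)$ so that a bad pivot exists with probability at most $r^a$, and a given data point is bad with probability at most $r^a$.

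\emph{Step 1: lists.} Put $R_k=2s_{k-1}+2r$. For increasing $k$, and for every pivot $z$, compute the list $\mathcal L_k(z)=\mathcal N_k\cap B(z,R_k)$ with its distances. These lists reveal whether a pivot is bad at level $k$. If one is, stop and evaluate all data pairs.

For $k<a$, use exhaustive comparison. For $k\ge a$, any $y\in\mathcal L_k(z)$ satisfies
\[
\rho(z,\pi_{k-a}(y))\le R_k+2s_k\le R_{k-a}.
\]
So it suffices to compare $z$ with those $y\in\mathcal N_k$ for which $\pi_{k-a}(y)\in\mathcal L_{k-a}(z)$.

For given $y\ne z$, this comparison has probability at most $2AR_{k-a}^a=O(4^a2^{-k})$. Indeed, either $\pi_{k-a}(y)=z$, which requires $\rho(y,z)\le2s_k$, or $z$ lies within $R_{k-a}$ of the pivot of $\mathcal N_{k-a}\setminus\{z\}$ nearest to $y$. That pivot is independent of $z$. Each list thus costs $O(\Lambda4^a)$ in expectation, and all lists together cost $O(\ell^32^ar^{-a/2})$.

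\emph{Step 2: search.} Compare each data point $x$ with $\mathcal N_0$. Then, for $k=1,\ldots,m$, compare it with $\mathcal L_k(\pi_{k-1}(x))$, stopping if $x$ is found to be bad. By the triangle inequality, this finds every pivot of $\mathcal N_k$ within $s_k+2r$ of $x$. Since $\mathcal N_k$ is independent of $\pi_{k-1}(x)$, the list has expected size at most $\Lambda2^kAR_k^a=O(\Lambda2^a)$. For $N$ data points this step costs $O(\ell^22^aN)$.

\emph{Step 3: pairs.} Evaluate every data pair that contains a bad point. Also evaluate every other pair $x,x'$ with $\rho(x',\pi_m(x))\le s_m+2r$, a condition known from Step 2. This includes all pairs within $2r$, on any input. On a regular source the condition has probability $O(2^ar^{a/2})$, since $x'$ is independent of $\pi_m(x)$.

Bad pivots and bad data points add $O(N^2r^a)$ to the expected cost. Altogether we may take
\[
\mathcal C(N)=O\big(\ell^32^a(r^{-a/2}+N^2r^{a/2})\big).
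\]
Finally, $h_2/F(r)\le A^22^a$, so $N_0=O(\sqrt\ell\,r^{-a/2})$. Lemma~\ref{lem:stop} gives a valid estimator of cost $O(\ell^52^ar^{-a/2})$. \qed

\begin{thebibliography}{99}\small
\bibitem[Arya et~al.(2026)]{arya} S.~Arya, D.~M. Mount, A.~Vigneron, and J.~Xia. Space-time tradeoffs for proximity searching in doubling spaces. arXiv:2611.36466, 2026.
\bibitem[Awerbuch(1985)]{awerbuch} B.~Awerbuch. Complexity of network synchronization. \emph{Journal of the ACM}, 32, 1985.
\bibitem[Beygelzimer et~al.(2006)]{bkl} A.~Beygelzimer, S.~Kakade, and J.~Langford. Cover trees for nearest neighbor. In \emph{ICML}, 2006.
\bibitem[Callahan and Kosaraju(1995)]{ck} P.~B. Callahan and S.~R. Kosaraju. A decomposition of multidimensional point sets with applications to $k$-nearest-neighbors and $n$-body potential fields. \emph{Journal of the ACM}, 42, 1995.
\bibitem[Charikar and Siminelakis(2017)]{cs} M.~Charikar and P.~Siminelakis. Hashing-based-estimators for kernel density in high dimensions. In \emph{FOCS}, 2017.
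\bibitem[Chen et~al.(2026)]{chen} X.~Chen, C.~Nuzman, and S.~Jalali. Pairwise distortion distribution with graph-based importance sampling for quantization error and intrinsic dimension estimation. arXiv:2611.04341, 2026.
\bibitem[Ciaccia et~al.(1998)]{cpz} P.~Ciaccia, M.~Patella, and P.~Zezula. A cost model for similarity queries in metric spaces. In \emph{PODS}, 1998.
\bibitem[Eckmann and Ruelle(1992)]{er} J.-P. Eckmann and D.~Ruelle. Fundamental limitations for estimating dimensions and Lyapunov exponents in dynamical systems. \emph{Physica D}, 56, 1992.
\bibitem[Esfandiari and Mitzenmacher(2018)]{em} H.~Esfandiari and M.~Mitzenmacher. Metric sublinear algorithms via linear sampling. arXiv:1807.09302, 2018.
\bibitem[Grassberger and Procaccia(1983)]{gp} P.~Grassberger and I.~Procaccia. Measuring the strangeness of strange attractors. \emph{Physica D}, 9, 1983.
\bibitem[Har-Peled and Mendel(2006)]{hm} S.~Har-Peled and M.~Mendel. Fast construction of nets in low-dimensional metrics and their applications. \emph{SIAM Journal on Computing}, 35, 2006.
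\bibitem[Karger and Ruhl(2002)]{kr} D.~R. Karger and M.~Ruhl. Finding nearest neighbors in growth-restricted metrics. In \emph{STOC}, 2002.
\bibitem[Kerber and Nigmetov(2019)]{kn} M.~Kerber and A.~Nigmetov. Metric spaces with expensive distances. arXiv:1901.08805, 2019.
\bibitem[Krauthgamer and Lee(2004)]{kl04} R.~Krauthgamer and J.~R. Lee. Navigating nets: simple algorithms for proximity search. In \emph{SODA}, 2004.
\bibitem[Krauthgamer and Lee(2005)]{kl05} R.~Krauthgamer and J.~R. Lee. The black-box complexity of nearest-neighbor search. \emph{Theoretical Computer Science}, 348, 2005.
\bibitem[Massey(1994)]{massey} J.~L. Massey. Guessing and entropy. In \emph{ISIT}, 1994.
\bibitem[Nuzman et~al.(2026)]{nuzman} C.~Nuzman, J.~Chae, K.~R. Mestav, and U.~Mitra. Pairwise distortion distribution for compression and quantization. arXiv:2611.11967, 2026.
\bibitem[Orchard(1991)]{orchard} M.~T. Orchard. A fast nearest-neighbor search algorithm. In \emph{ICASSP}, 1991.
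\bibitem[Pagel et~al.(2000)]{pkf} B.-U. Pagel, F.~Korn, and C.~Faloutsos. Deflating the dimensionality curse using multiple fractal dimensions. In \emph{ICDE}, 2000.
\bibitem[Timan and Vestfrid(1983)]{tv} A.~F. Timan and I.~A. Vestfrid. Any separable ultrametric space can be isometrically imbedded in $\ell_2$. \emph{Functional Analysis and Its Applications}, 17, 1983.
\end{thebibliography}

\end{document}
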